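# The Token Cost of Temporal-Instantaneous Relations in a Known Overcomplete Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. model LLM activations of width $m$ as linear mixtures of $n$ concepts linked by time-delayed and instantaneous relations. Their theory requires $n\le m$, although their main LLM experiments use $n>m$. We determine the cost of dropping this requirement when the dictionary is given. Suppose the relations are stable, have bounded degree and have weights bounded away from zero, and the noise is unit-variance Laplace. For a Gaussian dictionary and $n=m^\gamma$, with fixed $\gamma>1$ not an even integer, recovering the relations takes $\Theta((n/m)^k\log n)$ tokens, where $k$ is the least even integer above $\gamma$. The cost is thus a staircase: near $n=m^2$, a logarithmic factor more concepts raises it from about $m^2$ to about $m^4$. The lower bound holds for every dictionary, for either type of relation alone, and for recovering just one percent of the edges. The upper bound is attained in polynomial time.

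## 1 Introduction

Large language models (LLMs) are thought to represent many more concepts than their activations have coordinates. Sparse autoencoders (SAEs) therefore use overcomplete dictionaries. Song et al. [1] go beyond listing the concepts and learn how they influence one another, both across tokens and within a token. They use a linear latent autoregression and study its identifiability. Their analysis leaves three questions open.

First, it needs a dictionary of full column rank, whereas the experiments place 3072 or 6144 concepts in 768 dimensions. Second, it concerns the population law and gives no token count. Third, it relies on autocovariances and uses non-Gaussianity only to fix a final rotation. It is unclear whether this division of labor survives superposition.

We study these questions when the true dictionary is supplied, which idealizes the pretrained-SAE experiment in [1]. Lower bounds in this setting also apply to methods that must learn the dictionary. For $m\log^3m\le n\le\mathrm{poly}(m)$, under the conditions of Section 2, our contributions are:

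1. A lower bound on the number of tokens that holds for every dictionary and every estimator.
2. A polynomial-time estimator for Gaussian dictionaries. For Laplace noise it matches the lower bound up to constant factors, except in windows of multiplicative width $O(\log m)$ around the even powers of $m$.
3. An account of when non-Gaussianity matters. With known noise scales it is unnecessary for $n\lesssim m^2/\log m$. For $n\gg m^2$, no polynomial number of tokens suffices without it.

For Laplace noise and a Gaussian dictionary, the optimal orders are as follows.

| Number of concepts | Known noise scales | Unknown noise scales |
|---|---|---|
| $m\log^3m\le n\le cm^2/\log m$ | $(n/m)^2\log n$ | $(n/m)^4\log n$ |
| $Cm^{k-2}\le n\le cm^k/\log m$, for $k=4,6,\dots$ | $(n/m)^k\log n$ | $(n/m)^k\log n$ |

## 2 Problem Setting

We use the model of [1]:
$$
x_t=Az_t,\qquad z_t=Mz_t+\sum_{\tau=1}^LB_\tau z_{t-\tau}+D\epsilon_t. \tag{1}
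$$
The dictionary $A\in\mathbb R^{m\times n}$ has columns $a_i$. The supports of $M$ and $B_\tau$ are the instantaneous and time-delayed graphs. We say the model has *unit scales* if $D=I$, as in [1]. It has *free scales* if $D$ is an unknown diagonal matrix with entries in $[1/2,2]$.

Fix $L,d\ge1$, $\mu\in(0,1/2]$, $\rho\in(0,1)$ and $K\ge2/\rho$. We use four conditions.

- **C1 (Sparse relations).** $M$ is acyclic. Every row and column of $M$ and of each $B_\tau$ has at most $d$ nonzero entries, with magnitudes in $[\mu,K]$.
- **C2 (Stability margin).** The coefficients of $(I-M-\sum_\tau B_\tau y^\tau)^{-1}=\sum_{s\ge0}\Psi_sy^s$ satisfy $\|\Psi_s\|_{\rm op}\le K\rho^s$. The process is the stationary solution $z_t=\sum_s\Psi_sD\epsilon_{t-s}$.
- **C3 (Independent noise).** The $\epsilon_{t,i}$ are i.i.d. from a fixed, known law with mean zero, variance one and a finite exponential moment.
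- **C4 (Divisible noise, for lower bounds only).** This law is infinitely divisible. It is also the law of $b+\sqrt V g$, where $g$ is standard normal and independent of the random pair $(b,V)$, and $\Pr(V>0)>0$.

Let $\kappa_k$ be the $k$th noise cumulant and put $\mathcal K=\{k:\kappa_k\ne0\}$. The Laplace law used in [1] satisfies C3 and C4, with $V$ exponential and $\mathcal K=\{2,4,6,\dots\}$. So do the asymmetric Laplace laws, with $\mathcal K=\{2,3,4,\dots\}$, and the Gaussian law, with $\mathcal K=\{2\}$.

Throughout, $\Gamma>1$ is fixed, $m$ is sufficiently large, and
$$
m\log^3m\le n\le m^\Gamma. \tag{2}
$$
Positive constants $c,C$ depend only on the fixed parameters and the noise law.

Let $N^*$ be the least $N$ for which some estimator, given $A$ and $x_1,\dots,x_N$, returns all the graphs with probability at least $2/3$ for every model satisfying C1 and C2. In this definition $A$ has i.i.d. $\mathcal N(0,1/m)$ entries, and the probability includes the draw of $A$.

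**Remark on the Known Dictionary.** Supplying $A$ removes the invertible indeterminacy $S$ of [1, Theorem 1]. That indeterminacy can otherwise absorb $M$ entirely, through $S=(I-M)^{-1}$. Free scales describe a learner who knows the concept directions but knows their lengths only roughly.

## 3 Theoretical Guarantees

**Theorem 1 (Token Lower Bound).** *Assume C3, C4 and (2), and fix $\eta\in(0,1)$. Draw a uniformly random directed matching with $q=\lfloor n/4\rfloor$ vertex-disjoint edges of weight $\mu$. Use it either as $M$ or as $B_1$, with unit scales and no other relations. There is $c>0$ such that, for every $A\in\mathbb R^{m\times n}$, if*
$$
N\le c\min_{k\in\mathcal K}\;n^{k-1}\bigl(n^{cn/m^k}-1\bigr), \tag{3}
$$
*then any matching estimated from $(A,x_1,\dots,x_N)$ contains at most $\eta q$ true edges in expectation.*

These models satisfy C1 and C2.

**Proof Sketch.** The unmatched concepts supply Gaussian noise, relative to which a typical concept has squared length $O(m/n)$. We bound the information in a Gaussian-smoothed infinitely divisible law by a sum with one term per cumulant order. Order $k$ has $O(m^k)$ coordinates and contributes $O(m^k\log(1+CN/n^{k-1}))$ nats. Finding a constant fraction of the matching takes order $n\log n$ nats. Appendices A.1 and A.2 give the proof.

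**Theorem 2 (Relation Recovery).** *Assume C1–C3 and (2). Fix $\eta\in(0,\mu/2)$ and $k\in\mathcal K$, with $k\ge3$ if the scales are free. Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries, drawn independently of the model. If*
$$
n\log n\le cm^k\qquad\text{and}\qquad N\ge C(n/m)^k\log n,
$$
*then, with probability at least $1-1/n$, the procedure of Section 4 estimates every entry of $M,B_1,\dots,B_L$ within $\eta$. It thereby recovers all the graphs. Its running time is polynomial in $n$.*

**Proof Sketch.** A cumulant measured along a few dictionary columns contains the wanted latent cumulant, plus interference that can be far larger. Rotating the measurement away from those columns changes the signal but preserves the law of the interference. A finite difference along the rotation then cancels the interference in expectation, leaving fluctuations of order $\sqrt{n/m^k}$. The latent cumulants determine the structural equations one at a time. Appendix A.4 gives the proof.

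**Corollary 1 (The Staircase).** *Assume C3, C4 and (2). Let $k\in\mathcal K$ satisfy $n\log n\le cm^k$, and suppose $n\ge Cm^j$ for every smaller $j\in\mathcal K$. With unit scales,*
$$
N^*=\Theta\bigl((n/m)^k\log n\bigr).
$$
*With free scales, the same statement holds with $\mathcal K\setminus\{2\}$ in place of $\mathcal K$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with $\eta=1/2$, noting that its prior does not depend on $A$. For $j\ge k$, the inequality $e^y-1\ge y$ shows that the $j$th term of the minimum in (3) is at least $c(n/m)^j\log n$. For $j<k$, the term is at least $n^{cC}-1$, which exceeds $n^{k+1}$ when $C$ is large.

Unit scales are a special case of free scales. So this argument also covers free scales, unless $k=\min(\mathcal K\setminus\{2\})$. Appendix A.3 treats that case. ∎

**Corollary 2 (Gaussian Noise).** *Assume (2), Gaussian noise and unit scales. Then $N^*=\Theta((n/m)^2\log n)$ when $n\log n\le cm^2$, whereas $N^*\ge\exp(cn\log n/m^2)$ when $n\ge m^2$.*

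*Proof.* Take $\mathcal K=\{2\}$ in Corollary 1 and Theorem 1. ∎

**Discussion.** With a known Gaussian dictionary and Laplace noise, the rank condition of [1] can be relaxed to any polynomial number of concepts, at a polynomial cost in tokens. Each step of the staircase occurs when one cumulant order runs out of coordinates.

The range in Theorem 2 is also optimal. Put $y=n\log n/m^k$. The $k$th term of the minimum in (3) equals $(n/m)^k\log n\cdot(e^{cy}-1)/y$. If $y\to\infty$, this term is $\omega((n/m)^k\log n)$, and by the proof of Corollary 1 so are all the others.

## 4 Implementation

A *probe* is a tuple $v=(v_0,\dots,v_{2L})$ of vectors in $\mathbb R^n$. Write $v\cdot z=\sum_\tau\langle v_\tau,z_{t-\tau}\rangle$. Define $u\cdot x$ likewise for tuples of vectors in $\mathbb R^m$. Put
$$
\Lambda(v^{(1)},\dots,v^{(k)})=\frac{\operatorname{cum}(v^{(1)}\cdot z,\dots,v^{(k)}\cdot z)}{\kappa_k},\qquad F(u)=\frac{\operatorname{cum}_k(u\cdot x)}{\kappa_k}.
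$$
Inside $\Lambda$, the symbol $v^r$ means $r$ copies of $v$. The procedure estimates $F$, converts it into an estimate of $\Lambda$, and reads off the relations. It uses a small constant $\delta>0$.

### 4.1 Cumulant Estimation

Take $C\log n$ blocks of $N_0=C\delta^{-2}(n/m)^k$ consecutive tokens, separated by gaps of $C\log n$ tokens. Estimate each of the first $k$ moments of $u\cdot x$ by the median of its block averages. The moment-cumulant formula then gives $\hat F(u)$.

### 4.2 Interference Cancellation

Let $v$ be a signed sum of $k$ coordinate probes, and let $J$ be the set of concepts involved. Choose a linear isometry $O$ from $\operatorname{span}(a_j:j\in J)$ into its orthogonal complement, using only those columns. Set
$$
u^\theta_\tau=\theta Av_\tau+\sqrt{1-\theta^2}\,OAv_\tau\qquad(0\le\theta\le1).
$$
Estimate $\Lambda(v^k)$ by
$$
\frac{k^k}{k!}\sum_{r=0}^k(-1)^{k-r}\binom kr\hat F(u^{r/k}). \tag{4}
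$$
Polarization turns these $O(n^k)$ values into an estimate $\hat\Lambda$ of the whole tensor.

### 4.3 Relation Recovery

For $k=2$, define the score $\mathcal S(v)=|\Lambda(v,v)-1|$. For $k\ge3$, define
$$
\mathcal S(v)=\max_{a,b}\bigl|\Lambda(v^k)\Lambda(v^{k-2},e_a,e_b)-\Lambda(v^{k-1},e_a)\Lambda(v^{k-1},e_b)\bigr|, \tag{5}
$$
where $e_a,e_b$ range over coordinate probes.

Maintain a set $S$ of resolved concepts, initially empty. A *candidate* for $i\notin S$ is a probe supported on lags $0,\dots,L$ such that:

- $v_{0,i}=1$, and $v_{0,j}=0$ for $j\notin S\cup\{i\}$;
- at most $(L+1)d$ other entries are nonzero, each lying in $\delta\mathbb Z\cap[-K,K]$.

Accept any candidate whose score, computed from $\hat\Lambda$, is at most $C\delta$. Report the negatives of its other entries as row $i$ of $M,B_1,\dots,B_L$. Add $i$ to $S$ and repeat. Finally, threshold the estimates at $\mu/2$.

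## 5 Related Work

**LLM Interpretability.** Song et al. [1] build on the linear state-space analysis of [2]. Garg, Kleinberg and Peng [3] bound the number of sparse features that can be stored in one activation and read out linearly. In our setting the individual feature values need not be recoverable, and the target is the graph among them.

**Causal Representation Learning.** Nonlinear results with instantaneous relations [4, 5] concern population identifiability when the latent state can be recovered from the observation. For observed variables, Section 4.3 adapts known ordering methods based on equal variances [6] and on non-Gaussianity [7, 8].

**Compressed and Overcomplete Observations.** The closest positive result is covariance sketching [9], which recovers matrices with boundedly many entries per row and column from sketches of side $m\approx\sqrt n\log n$. This corresponds to our first step. Dalle and de Castro [10] give minimax rates for autoregressions with randomly missing coordinates. That higher cumulants resolve more sources is classical [11, 12]. For estimating an unknown mixing matrix, optimal rates are known in the square case [13], and exponential lower bounds are known in fixed dimension [14, 15]. We know of no earlier matching bounds for the relations in (1), and no finite-sample guarantee for them beyond $n=m^2$.

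**Lower-Bound Techniques.** Comparing the number of moments with the number of hypotheses appears in [16]. Hermite expansions bound divergences by moment differences in [17]. Our Lemma 1 uses cumulant differences and has no factor depending on the dimension or the signal strength. Its proof is in the spirit of entropy estimates for diffusions [18].

## 6 Conclusion

For sparse, stable relations, Laplace noise and a known Gaussian dictionary, we determined the token cost of relation recovery up to constants, throughout (2) except in logarithmic windows. No other dictionary improves these rates, and learning the dictionary from the same tokens cannot improve them either.

## A Technical Appendices

### A.1 An Information Bound by Cumulants

Call a law $P$ on $\mathbb R^p$ *admissible* if it is infinitely divisible with a compactly supported Lévy measure. Write $\kappa_j(P)$ for its cumulant tensors and $\bar P=P*\mathcal N(0,2I)$. Tensor norms are Frobenius norms.

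**Lemma 1.** *For admissible $P$ and $Q$,*
$$
\mathrm{KL}(\bar P\,\|\,\bar Q)\le\frac12\sum_{j\ge1}\frac{\|\kappa_j(P)-\kappa_j(Q)\|^2}{j!}.
$$

*Proof.* Let $X_t$ and $X'_t$ be Lévy processes with laws $P$ and $Q$ at time one. The generator of $X$ is
$$
\mathcal L_Pg=\langle\beta,\nabla g\rangle+\tfrac12\langle\Xi,\nabla^2g\rangle+\int\bigl(g(\cdot+y)-g-\langle y,\nabla g\rangle\bigr)\,\nu(dy).
$$
Here $\Xi\succeq0$, $\kappa_1=\beta$, $\kappa_2=\Xi+\int y^{\otimes2}d\nu$, and $\kappa_j=\int y^{\otimes j}d\nu$ for $j\ge3$.

Let $G$ be standard Gaussian, and let $\mathrm{He}_j$ be the Hermite tensors. For smooth $g$ that is bounded along with its derivatives,
$$
\mathbb Eg(G+y)=\sum_{j\ge0}\frac{\mathbb E[g(G)\langle y^{\otimes j},\mathrm{He}_j(G)\rangle]}{j!},\qquad \mathbb E\nabla^jg(G)=\mathbb E[g(G)\mathrm{He}_j(G)].
$$
Hence $\mathbb E(\mathcal L_P-\mathcal L_Q)g(G)=\mathbb E[g(G)\zeta]$, where
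$$
\zeta=\sum_{j\ge1}\frac{\langle\kappa_j(P)-\kappa_j(Q),\mathrm{He}_j(G)\rangle}{j!}.
$$
Compact support justifies exchanging the sum and the integral. By orthogonality, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=\sum_j\|\kappa_j(P)-\kappa_j(Q)\|^2/j!$. Cauchy–Schwarz and the Gaussian Poincaré inequality give
$$
\mathbb E\bigl[(\mathcal L_P-\mathcal L_Q)g(G)-\tfrac12|\nabla g(G)|^2\bigr]\le\tfrac12\mathbb E\zeta^2. \tag{6}
$$

Let $W$ be a Brownian motion, with $G,W,X,X'$ independent. For $f\in C_c^\infty$, put
$$
u_t(x)=\log\mathbb E\exp f(x+X'_{1-t}+W_{1-t}).
$$
This function and its spatial derivatives are bounded, and $(\partial_t+\frac12\Delta+\mathcal L_Q)e^{u_t}=0$. Since $e^a-1\ge a$ and the diffusion matrix is positive semidefinite, $e^{-u}\mathcal L_Qe^u\ge\mathcal L_Qu$. Therefore
$$
(\partial_t+\tfrac12\Delta+\mathcal L_Q)u_t\le-\tfrac12|\nabla u_t|^2.
$$
For $Z_t=G+X_t+W_t$, Dynkin's formula yields
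$$
\frac d{dt}\mathbb Eu_t(Z_t)\le\mathbb E\bigl[(\mathcal L_P-\mathcal L_Q)u_t(Z_t)-\tfrac12|\nabla u_t(Z_t)|^2\bigr]\le\tfrac12\mathbb E\zeta^2.
$$
The last step applies (6) conditionally on $X_t+W_t$. Integrating over $[0,1]$ and applying Jensen's inequality to $\mathbb Eu_0(G)$, we obtain
$$
\int f\,d\bar P\le\log\int e^f\,d\bar Q+\tfrac12\mathbb E\zeta^2.
$$
Taking the supremum over $f$ in the Donsker–Varadhan formula finishes the proof. ∎

**Lemma 2.** *Let $\pi$ take finitely many values, and let each $P_\pi$ be admissible on $\mathbb R^p$. Given $\pi$, let $Y$ consist of $N$ independent samples from $\bar P_\pi$. With $v_j=\mathbb E\|\kappa_j(P_\pi)-\mathbb E\kappa_j(P_\pi)\|^2/j!$,*
$$
I(\pi;Y)\le\sum_{j\ge1}p^j\log(1+Nv_j/p^j).
$$

*Proof.* Put $U_j=(\kappa_j(P_\pi)-\mathbb E\kappa_j(P_\pi))/\sqrt{j!}\in\mathbb R^{p^j}$ and $s_j=Nv_j/p^j$. Introduce side information $T=(T_j)_j$, where $T_j=U_j+N^{-1/2}\xi_j$ and the $\xi_j$ are independent standard Gaussian vectors. Conditional independence and the Gaussian channel bound give
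$$
I(\pi;T)\le\tfrac12\sum_jp^j\log(1+s_j).
$$

Let $Q_T$ be the admissible law whose triplet $(\beta,\Xi,\nu)$ is the posterior mean, given $T$, of the triplet of $P_\pi$. Cumulants are linear in the triplet, so Lemma 1 gives
$$
I(\pi;Y\mid T)\le N\,\mathbb E\,\mathrm{KL}(\bar P_\pi\|\bar Q_T)\le\frac N2\sum_j\mathbb E\|U_j-\mathbb E[U_j\mid T]\|^2.
$$
The linear estimator $s_jT_j/(1+s_j)$ has mean squared error $v_j/(1+s_j)$. Thus
$$
I(\pi;Y\mid T)\le\frac12\sum_jp^j\frac{s_j}{1+s_j}\le\frac12\sum_jp^j\log(1+s_j).
$$
Finally, $I(\pi;Y)\le I(\pi;T)+I(\pi;Y\mid T)$. ∎

### A.2 Proof for Theorem 1

Fix an even $k_0>\max(\Gamma,3)$. A non-Gaussian infinitely divisible law has $\kappa_{k_0}>0$, so in that case (3) implies $N\le n^{k_0}$. Call a quantity *negligible* if it decays faster than every power of $m$.

**Step 1: Set Aside the Dominant Columns.** We use the reweighting theorem of [19]. For any $a_1,\dots,a_n\in\mathbb R^m$ and $\alpha>0$, there are weights $w_i\in[0,1]$, at most $m/\alpha$ of which differ from one, such that
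$$
w_i^2\,a_i^\top\Sigma^+a_i\le\alpha\quad\text{for all }i,\qquad\text{where }\Sigma=\sum_iw_i^2a_ia_i^\top.
$$
Take $\alpha=20m/(\eta n)$. Reveal to the estimator the set of parents, the set of children, and every edge touching a concept with $w_i\ne1$. At most $\eta n/20\le\eta q/4$ edges are revealed. The remaining $q'\ge n/6$ edges form a uniformly random bijection $\pi$ between two known sets. Their columns lie in the range of $\Sigma$ and satisfy $\|\Sigma^{+/2}a_i\|^2\le\alpha$.

**Step 2: Extract Gaussian Noise and Remove Large Jumps.** Choose $v_*>0$ with $p_*=\Pr(V\ge v_*)/3>0$. The set $\mathcal I$ of unmatched concepts is uniformly random and has size at least $n/2$. Except with negligible probability, it can be coupled to contain a set $\mathcal I_0$ that includes each concept independently with probability $1/3$.

For fixed $t$, the events $\{i\in\mathcal I_0,\ V_{t,i}\ge v_*\}$ are independent and have probability $p_*$. The vectors $w_i\Sigma^{+/2}a_i$ have squared length at most $\alpha$, and their outer products sum to the identity on the range of $\Sigma$. The matrix Chernoff inequality [20] therefore gives
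$$
\sum_{i\in\mathcal I}V_{t,i}a_ia_i^\top\succeq\tfrac12v_*p_*\Sigma=:4\sigma^2\Sigma, \tag{7}
$$
except with probability $me^{-p_*/(8\alpha)}$. This is negligible by (2). So (7) holds for all $t\le N$ with probability $1-o(1)$. For Gaussian noise we take $V\equiv1$, and no union over $t$ is needed.

Condition on the variables $(b,V)$ of the unmatched concepts. On (7), their contribution to $x_t$ is an $\mathcal N(0,4\sigma^2\Sigma)$ vector plus an independent remainder whose law does not involve $\pi$.

By C3, the Lévy measure $\nu$ of the noise has exponentially decaying tails [21, Theorem 25.3]. Delete all jumps of magnitude above $R=\log^{5/4}m$ from the noise of the matched concepts, and call the result $\tilde\epsilon$. With probability $1-o(1)$, this changes none of the variables at times $0,\dots,N$. The new cumulants $\tilde\kappa_j$ differ negligibly from $\kappa_j$ for each fixed $j$, and
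$$
|\tilde\kappa_j|\le R^{j-k_0}\kappa_{k_0}\qquad(j\ge k_0). \tag{8}
$$
Gaussian noise has no jumps and is unchanged.

**Step 3: Reduce to Independent Samples.** For each remaining parent $i$, put
$$
h_i=\sigma^{-1}\bigl(\Sigma^{+/2}a_i,\ \mu\Sigma^{+/2}a_{\pi(i)}\bigr)\in\mathbb R^{2m}.
$$
Then $\|h_i\|^2\le\lambda:=2\alpha/\sigma^2\le Cm/n$. With independent standard Gaussian vectors $G_t$, let
$$
Y_t=(Y_t',Y_t'')=\sum_ih_i\tilde\epsilon_{t,i}+\sqrt2\,G_t,\qquad 0\le t\le N.
$$
Let $\tau\in\{0,1\}$ be the lag of the matching. The vector $\sigma\Sigma^{1/2}(Y_t'+Y_{t-\tau}'')$ equals the contribution of these parents' noise to $x_t$, plus white Gaussian noise of covariance $4\sigma^2\Sigma$. Everything else in $x_t$ can be simulated without knowing $\pi$. Up to an event of probability $o(1)$, it thus suffices to consider estimators based on $Y$.

**Step 4: Count the Information.** The $j$th cumulant of $\sum_ih_i\tilde\epsilon_{t,i}$ is $\tilde\kappa_j\sum_ih_i^{\otimes j}$. Hoeffding's variance formula for a uniform permutation, applied coordinatewise, gives
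$$
\mathbb E\Bigl\|\sum_ic_{i,\pi(i)}-\mathbb E\sum_ic_{i,\pi(i)}\Bigr\|^2\le\frac1{q'-1}\sum_{i,l}\|c_{il}\|^2
$$
for any array of vectors $c_{il}$. Hence Lemma 2 applies with $p=2m$, $N+1$ samples and $v_j\le\tilde\kappa_j^2n\lambda^j$. Its terms fall into three groups.

- For $j<k_0$ with $j\in\mathcal K$, the term is at most $(2m)^j\log(1+CN/n^{j-1})$. By (3), this is at most $2^jcn\log n$ once $Cc\le1$.
- For $j<k_0$ with $j\notin\mathcal K$, the term is at most $(N+1)v_j=o(1)$.
- The terms with $j\ge k_0$ sum to at most $CNn\lambda^{k_0}$, by (8) and $R^2\lambda\to0$. Since $n\log n/m^{k_0}\to0$, condition (3) gives $N\le2c^2(n/m)^{k_0}\log n$. The sum is therefore at most $Cc^2n\log n$.

For Gaussian noise only $j=2$ contributes. In every case $I(\pi;Y)\le Ccn\log n+o(1)$, with $C$ independent of $c$.

Let $\bar p$ be the average, over the remaining parents, of the probability of naming the correct child. Subadditivity of entropy and Fano's inequality give
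$$
\log q'!-I(\pi;Y)\le q'\bigl(\log2+(1-\bar p)\log q'\bigr).
$$
Thus $\bar p\le(I(\pi;Y)+2q')/(q'\log q')\le\eta/2$ for small $c$. Including the revealed edges, the expected number of correct edges is at most $\eta q/4+\eta q/2+o(q)\le\eta q$. ∎

### A.3 Proof for the Remaining Case of Corollary 1

Let $k=\min(\mathcal K\setminus\{2\})$, which is 3 or 4, and suppose $N\le c(n/m)^k\log n$. Use the random matching as $M$. Give the children scale $\sqrt{1-\mu^2}$ and all other concepts scale one. Reveal this model, then secretly reverse one uniformly chosen edge $e$ and exchange its two scales.

Apply the reweighting of Step 1 with $\eta=1/2$. The edge $e$ touches a reweighted column with probability at most $1/8$. Otherwise it is uniform among $q'\ge n/6$ edges, and we condition on this case.

Let $P_e$ be the law of $\sigma^{-1}\Sigma^{+/2}\sum_ia_iz_{t,i}$ under truncated noise, where the sum runs over the endpoints of those $q'$ edges. Let $P_0$ be the corresponding law with no reversal. By Step 2, the tokens can be simulated from $N$ independent samples of $\bar P_e$, up to an event of probability $o(1)$.

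Under either orientation, the endpoints of $e$ have covariance $\tilde\kappa_2\begin{pmatrix}1&\mu\\\mu&1\end{pmatrix}$. So $\kappa_2(P_e)=\kappa_2(P_0)$. At any other order $j$, the difference is $\tilde\kappa_j$ times a signed sum of four tensor powers of vectors with squared length $O(m/n)$. Lemma 1 and (8) give $\mathrm{KL}(\bar P_e\|\bar P_0)\le C(m/n)^k$.

By Fano's inequality, the overall probability of finding $e$ is at most
$$
\frac18+\frac{CN(m/n)^k+\log2}{\log q'}+o(1),
$$
which is below $2/3$ for small $c$. ∎

### A.4 Proof for Theorem 2

Constants in this proof do not depend on $\delta$. Define
$$
(\mathsf Tv)_s=D\sum_{\tau\le\min(s,2L)}\Psi_{s-\tau}^\top v_\tau,
$$
so that $v\cdot z=\sum_{s\ge0}\langle(\mathsf Tv)_s,\epsilon_{t-s}\rangle$. By C2, $\|(\mathsf Tv)_s\|\le C\rho^s\|v\|$. Index coordinates by $\beta=(s,i)$, and put $H(y)=\sum_\beta y_\beta^k$. Additivity of cumulants gives
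$$
\Lambda(v^{(1)},\dots,v^{(k)})=\sum_\beta\prod_{r=1}^k(\mathsf Tv^{(r)})_\beta,\qquad F(u)=H(\mathsf TA^\top u), \tag{9}
$$
where $A^\top$ acts on each lag separately.

**Step 1: Cancel the Mean Interference.** Fix $v$ and $J$ as in Section 4.2, and condition on the columns $A_J$. Except with probability $n^{-k-2}$, we have $\|A_J^\top A_J-I\|\le C\sqrt{\log n/m}$. Splitting coordinates into $J$ and its complement gives
$$
A^\top u^\theta=\theta\tilde v+g^\theta,\qquad\|\tilde v-v\|\le C\sqrt{\log n/m}.
$$
Here $g^\theta$ collects the products $\langle a_j,u^\theta_\tau\rangle$ for $j\notin J$. It is centered Gaussian with covariance at most $(C/m)I$. Its law depends only on the Gram matrix of $(u^\theta_\tau)_\tau$, which does not depend on $\theta$.

Put $y=\mathsf T\tilde v$, and let $\xi$ have the law of $\mathsf Tg^\theta$. Then $\mathbb EF(u^\theta)=\mathbb EH(\theta y+\xi)$ is a polynomial in $\theta$ of degree at most $k$, whose $\theta^k$ coefficient is $H(y)$. The finite difference (4), applied to this polynomial, returns exactly
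$$
H(y)=\Lambda(v^k)+O\bigl(\sqrt{\log n/m}\bigr).
$$

**Step 2: Bound the Fluctuations.** We use the Maurey–Pisier inequality [22]. For a standard Gaussian vector $\omega$, a locally Lipschitz function $f$ and $p\ge2$,
$$
\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\bigl\||\nabla f|\bigr\|_{L^p}.
$$
Write $\xi$ as a linear image of $\omega$ under a map of norm $O(m^{-1/2})$. Since $\operatorname{Var}\xi_{(s,i)}\le C\rho^{2s}/m$,
$$
\mathbb E\|\xi\|_{2k-2}\le Cn^{1/(2k-2)}m^{-1/2}.
$$
The function $\|\xi\|_{2k-2}$ is $O(m^{-1/2})$-Lipschitz in $\omega$. So the same bound holds for its $L^p$ norm whenever $p=O(\log n)$.

For $f=H(\theta y+\xi)$, we have $|\nabla f|\le Cm^{-1/2}(1+\|\xi\|_{2k-2})^{k-1}$. Taking $p=(k+2)\log n$ and applying Markov's inequality gives
$$
|F(u^\theta)-\mathbb EF(u^\theta)|\le C\sqrt{\frac{\log n}m}+C\sqrt{\frac{n\log n}{m^k}},
$$
except with probability $n^{-k-2}$. This is at most $\delta$ if the constant $c$ in the theorem is small enough.

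**Step 3: Bound the Sampling Error.** Condition on $A$. Except with negligible probability, $\|A\|_{\rm op}\le3\sqrt{n/m}$ and all $\|a_i\|\le2$. For each $u=u^\theta$, the process $X_t=\sqrt{m/n}\;u\cdot x$ then has the form $\sum_s\langle c_s,\epsilon_{t-s}\rangle$ with $\|c_s\|\le C\rho^s$.

Let $X_t^{[b]}$ keep only the terms with $s<b$. The Marcinkiewicz–Zygmund and Hölder inequalities give, for $r\le k$,
$$
\|X_t\|_{L^{2k}}\le C,\qquad\|X_t^r-(X_t^{[b]})^r\|_{L^2}\le C\rho^b.
$$
Because $X_b^{[b]}$ is independent of $X_0$, we get $|\operatorname{Cov}(X_0^r,X_b^r)|\le C\rho^b$. Every block average therefore has variance at most $C/N_0$. The same holds for the truncated process.

Take $b$ equal to the gap length $C\log n$. Truncation then changes every term used, and its mean, by at most $n^{-k}$, except with probability $n^{-k-2}$. The truncated blocks are independent. By Chebyshev's and Hoeffding's inequalities, each median is within $C/\sqrt{N_0}$ of the true moment, except with probability $O(n^{-k-2})$. A cumulant is a fixed polynomial in these bounded moments, so
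$$
|\hat F(u)-F(u)|\le C(n/m)^{k/2}N_0^{-1/2}\le\delta.
$$
A union bound over the $O(n^k)$ probes shows that, with probability at least $1-1/n$, every entry of $\hat\Lambda$ is within $C\delta$ of $\Lambda$.

**Step 4: Recover the Structural Equations.** For $0\le s\le L$, let $\phi_{(s,i)}$ be the probe that computes the residual of the $i$th equation of (1) at time $t-s$. Then $\mathsf T\phi_{(s,i)}=D_{ii}e_{(s,i)}$ and $\|\phi_{(s,i)}\|_1\le C$. By (9), $\mathcal S(\phi_{(0,i)})=0$. Candidates have bounded $\ell_1$ norm and $\Lambda$ has bounded entries, so estimated scores are within $C\delta$ of true scores.

Suppose inductively that $S$ contains all instantaneous parents of its members. By acyclicity, some $i\notin S$ has all its instantaneous parents in $S$. Rounding $\phi_{(0,i)}$ gives a candidate with estimated score at most $C\delta$. So the procedure can always continue.

Conversely, let $v$ be an accepted candidate for some $i$, and put $y=\mathsf Tv$. Since $i$ is not an instantaneous ancestor of any member of $S$, we have $y_{(0,i)}=D_{ii}$. Consider any $\beta=(s,j)\ne(0,i)$ with $s\le L$.

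- If $k=2$, the scales are one, and $\mathcal S(v)=\|y\|^2-1\ge y_\beta^2$.
- If $k\ge3$, evaluate the bilinear form inside (5) at $(\phi_{(0,i)},\phi_\beta)$. By (9), its first product vanishes and its second equals $D_{ii}^kD_{jj}y_\beta^{k-1}$. Hence $|y_\beta|^{k-1}\le C\mathcal S(v)$.

In both cases $|y_\beta|\le C\delta^{1/k}$. Inverting the power series in C2 gives
$$
v_s=(I-M)^\top D^{-1}y_s-\sum_{\tau=1}^sB_\tau^\top D^{-1}y_{s-\tau}\qquad(s\le L).
$$
The same identity holds for $\phi_{(0,i)}$. Subtracting the two and using C1,
$$
\|v-\phi_{(0,i)}\|_\infty\le C\delta^{1/k}\le\eta
$$
for small $\delta$. Since $\eta<\mu/2$, thresholding recovers the support of row $i$. In particular, $i$ has no instantaneous parent outside $S$, which completes the induction. For fixed $k,L,d$, there are polynomially many candidates and tensor entries. ∎

### A.5 Limitations

The upper bound needs an exactly known Gaussian dictionary, drawn independently of the relations. Its running-time exponent grows with $k$, $L$ and $d$. Inside the windows $cm^k/\log m<n<Cm^k$, our bounds need not match. The noise law is fixed as $n$ grows, so the lower bound does not cover activations sparse enough to be decoded token by token. Finally, the results are asymptotic under (2) and give no numerical prediction for the small expansion factors used in [1].
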